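\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asm}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exm}{Example}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\dist}{dist}

\title[Immediate exit of analytic diffusions]{Immediate Exit of Analytic Diffusions and the Continuity of Exit Time Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find a necessary and sufficient condition for a diffusion with real analytic coefficients, however degenerate, to leave the closure of a subanalytic domain immediately from a boundary point. If, in addition, the boundary is $C^1$, the control acts along the noise and the effective running cost is strictly positive, this condition characterizes the continuity of the value function up to the boundary. No algorithm can replace it: for uncontrolled diffusions with rational polynomial coefficients in the unit ball of a fixed large dimension, immediate exit is undecidable and the continuity of the value function is $\Pi^0_2$-complete.
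\end{abstract}

\maketitle

\section{Introduction}

Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space $(\Omega,\mathcal F,\mathbb F,\P)$ with the usual conditions. The state $X$ takes values in $\R^n$ and follows
\begin{equation}\label{eq:sde}
dX_s=b(s,X_s,\alpha_s)\,ds+\sigma(s,X_s,\alpha_s)\,dW_s,\qquad X_t=x,
\end{equation}
where $\alpha$ ranges over the set $\mathcal A$ of progressively measurable processes with values in a compact set $A$. Given a bounded open set $O$, put $Q=[0,T)\times O$ and
\[
\tau=\inf\{s\ge t:X_s\notin O\}\wedge T,\qquad
\bar\tau=\inf\{s>t:X_s\notin\bar O\}\wedge T .
\]
The value function of the exit time problem is
\[
V(t,x)=\inf_{\alpha\in\mathcal A}\E_{t,x}\Big\{\int_t^\tau\ell(s,X_s,\alpha_s)\,ds+g(\tau,X_\tau)\Big\},\qquad (t,x)\in\bar Q .
\]

When $\sigma$ degenerates, a path may touch $\partial O$ without crossing it, and $V$ may jump. The usual way to exclude this is to prove \emph{immediate exit}: from every $(t,y)\in[0,T)\times\partial O$, some constant control $a$ gives $\bar\tau=t$ almost surely. Let $L^a_t$ be the generator under this control, and let $\hat\rho$ be the signed distance to a $C^2$ boundary, positive outside. Fleming and Soner \cite[Section V.2]{FS} obtain immediate exit from $L_t^a\hat\rho(y)>0$. Bayraktar, Song and Yang \cite{BSY} obtain it from the weaker condition
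\begin{equation}\label{eq:bsy}
\max\{L^a_t\hat\rho(y),\ |\sigma'(t,y,a)D\hat\rho(y)|\}>0 .
\end{equation}
This condition is not necessary either. In this paper we determine, for analytic coefficients, where the sequence of improvements ends.

Our main result, Theorem~\ref{t-exit}, characterizes immediate exit when the coefficients are analytic and $O$ is subanalytic. No ellipticity or bracket condition is assumed. Under a weighted blow-up at $(t,y)$, the diffusion converges to a homogeneous one and the exterior of $O$ converges to a cone. Exit is immediate exactly when this cone contains, inside the region filled by the limiting diffusion, either a hypersurface or a manifold of codimension two transverse to the noise. It follows that, for such data, immediate exit is always guaranteed by finitely many derivatives of the coefficients (Corollary~\ref{c-jet}).

Theorem~\ref{t-ctn} applies the criterion to $V$. It is sufficient for continuity on $\bar Q$ when the effective running cost $\ell+g_t+L^a_tg$ is nonnegative. It is also necessary when this cost is positive, $\partial O\in C^1$, and the control only adds a drift along the noise. For general controls we characterize continuity by a probabilistic condition only, and Example~\ref{e-ctrl} shows that this condition need not be of finite order.

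One may ask for an algebraic test instead, to be checked by a finite computation as \eqref{eq:bsy} is. Theorem~\ref{t-und} shows that there is none. For uncontrolled diffusions with rational polynomial coefficients in the unit ball of a fixed large dimension, immediate exit is undecidable, even under H\"ormander's condition. Moreover, no algorithm can list all the cases in this class in which $V$ is continuous.

The classification of boundary points of degenerate diffusions is an old problem; see \cite{SV1}, and \cite{BR} for Bellman equations. Wiener series are available for certain classes of hypoelliptic operators \cite{CL,KLT}. A sufficient cone condition is given in \cite{Kog}, and the boundary points of a smooth domain are classified for a particular hypoelliptic process in \cite{RR}. Two works are closest to ours. F\"oldes and Herzog \cite{FH} approach regular points through small time scaling limits, for polynomial drift and additive noise. Kaiser \cite{Kai} uses subanalytic geometry to describe the regular points of the Laplacian. To our knowledge, neither a necessary and sufficient geometric condition for general analytic diffusions nor the undecidability of the problem was known.

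Section~\ref{s-pre} contains the standing assumptions and the tools. The criterion is proved in Section~\ref{s-path} and applied to the value function in Section~\ref{s-ctn}. Section~\ref{s-und} treats undecidability. A standard lemma is proved in the Appendix.

\section{Preliminaries}\label{s-pre}

We write $|\cdot|$ for the Euclidean norm and $C,c$ for positive constants that may change from line to line.

\begin{asm}\label{a-1}
\begin{enumerate}
\item $b$ and $\sigma$ are bounded, continuous, and Lipschitz in $x$ uniformly in $(t,a)$.
\item $\ell$ is continuous, $g\in C^{1,2}$, and $\tilde\ell\triangleq\ell+g_t+L^a_tg\ge0$ on $\bar Q\times A$.
\end{enumerate}
\end{asm}

The second part is the sign condition used in \cite{FS,BSY}, and it is not needed in Section~\ref{s-path}. Only the values of the coefficients near $\bar Q$ matter, so polynomial coefficients are understood to be cut off away from $\bar Q$.

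We call a set or a map \emph{definable} if it is globally subanalytic. Semialgebraic sets, bounded subanalytic subsets of $\R^n$, and restrictions of analytic maps to compact balls are definable. So is everything described from these by a first order formula, such as closures, distances and suprema. We use the following facts; see \cite{DM} for (S1) and (S3), \cite[Theorem 0.1]{BM} for (S2), and \cite{Paw} for (S4).

\begin{itemize}
\item[(S1)] A definable set is a finite union of connected definable analytic submanifolds. For a nonempty definable set $S$ one has $\dim(\bar S\setminus S)<\dim S$.
\item[(S2)] A compact definable set of dimension $k$ is the image of a compact analytic manifold of dimension $k$ under an analytic map. In particular, it can be covered by $C\lambda^{-k}$ balls of radius $\lambda\le1$.
\item[(S3)] A definable family of nonempty sets has a definable selection.
\item[(S4)] Let $U$ be a ball or a point, and let $\psi:U\times(0,\eps_0)\to\R^m$ be bounded and definable. Then there are a smaller ball $U'$ and an integer $q\ge1$ such that $\psi(u,r^q)$, $r>0$, extends analytically to a neighborhood of $\bar U'\times\{0\}$.
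\end{itemize}

By (S4), a bounded definable function of $\eps$ has a limit as $\eps\downarrow0$. If the limit is zero, the function is $O(\eps^\theta)$ for some $\theta>0$. If the function is positive, it is eventually at least $\eps^N$ for some $N$.

\begin{lem}\label{l-pert}
Let $X$ and $\tilde X$ solve uncontrolled equations satisfying Assumption~\ref{a-1}(1), with the same Brownian motion and the same initial point $(t,y)$. If their coefficients differ by $O((|s-t|+|x-y|)^M)$, then $X_{t+h}-\tilde X_{t+h}=o(h^{M/2})$ a.s.\ as $h\downarrow0$. The same bound holds for an It\^o process starting from zero whose drift and volatility are $O((|s-t|+|X_s-y|)^M)$.
\end{lem}

\begin{proof}
By the Burkholder--Davis--Gundy and Gronwall inequalities, the supremum over $[t,t+h]$ of the process in question has second moment at most $Ch^{M+1}$. It therefore exceeds $h^{M/2+1/4}$ with probability at most $C\sqrt h$. Apply the Borel--Cantelli lemma along $h=2^{-k}$.
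\end{proof}

\section{Sample paths starting on the boundary}\label{s-path}

In this section $O$ is subanalytic. We fix $(t,y)\in[0,T)\times\partial O$ and $a\in A$, and we assume that $b(\cdot,\cdot,a)$ and $\sigma(\cdot,\cdot,a)$ are real analytic in a neighborhood of $(t,y)$ in $\R^{1+n}$. Let $Y$ solve \eqref{eq:sde} with $\alpha\equiv a$ and $Y_t=y$. To state the result we first construct the blow-up.

In Stratonovich form, $(s,Y_s)$ is driven by the vector fields
\[
F_0=\partial_s+\Big(b-\frac12\sum_{i=1}^d(D_x\sigma_i)\sigma_i\Big)\cdot D_x,\qquad F_i=\sigma_i\cdot D_x\quad(1\le i\le d),
\]
where $\sigma_i$ are the columns of $\sigma$. Assign the weights $w(F_0)=2$ and $w(F_i)=1$ for $i\ge1$. The weight of a Lie bracket, or of a product, is the sum of the weights of its entries.

Choose brackets $H_1,\dots,H_m$, with weights $w_1,\dots,w_m$, such that for every $k$ the vectors $H_j(t,y)$ with $w_j\le k$ form a basis of the span at $(t,y)$ of all brackets of weight at most $k$. The $F_i$ themselves count as brackets. Only $F_0$ has a time component, and we take $H_1=F_0$. By Nagano's theorem \cite{Nag}, the map
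\[
\Phi(z)=\exp(z_1H_1+\dots+z_mH_m)(t,y)
\]
is an analytic diffeomorphism from a neighborhood of $0\in\R^m$ onto a submanifold to which all $F_i$ are tangent. The time coordinate of $\Phi(z)$ is $t+z_1$.

We use $\Phi$ to regard the $F_i$ as vector fields near $0\in\R^m$. Extend them to bounded fields on $\R^m$ with bounded derivatives, keeping their first components constant. Then $(t+s,Y_{t+s})=\Phi(Z_s)$ up to a positive stopping time, where, after a shift of the time origin of $W$,
\begin{equation}\label{eq:Z}
dZ_s=F_0(Z_s)\,ds+\sum_{i=1}^dF_i(Z_s)\circ dW^i_s,\qquad Z_0=0 .
\end{equation}
Define
\[
\delta_\eps z=(\eps^{w_j}z_j)_j,\qquad \|z\|=\max_j|z_j|^{1/w_j},\qquad
F_i^\eps(z)=\eps^{w(F_i)}\delta_{1/\eps}F_i(\delta_\eps z).
\]
The process $\delta_{1/\eps}Z_{\eps^2s}$ is a diffusion driven by the fields $F^\eps_i$. The next lemma is the classical nilpotent approximation \cite{BS,Her}. A proof is included in the Appendix.

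\begin{lem}\label{l-nil}
As $\eps\downarrow0$, the fields $F_i^\eps$ converge in $C^\infty_{\rm loc}$ to fields $\hat F_i$ whose brackets span $\R^m$ at every point. The $j$th component of $\hat F_i$ is a polynomial, homogeneous of degree $w_j-w(F_i)$ under $\delta_\eps$. If $\hat Z$ solves \eqref{eq:Z} with the fields $\hat F_i$, then $\delta_{1/\eps}\hat Z_{\eps^2\cdot}$ has the law of $\hat Z$, and
\begin{equation}\label{eq:appr}
\E\sup_{s\le\eps^2}|\delta_{1/\eps}(Z_s-\hat Z_s)|^2\le C\eps^2,\qquad 0<\eps\le1 .
\end{equation}
\end{lem}

A \emph{control path} is a solution of $\dot z=\hat F_0(z)+\sum_{i\ge1}u_i(s)\hat F_i(z)$, $z(0)=0$, with $u$ piecewise constant and $\R^d$-valued. Let $\cR$ be the interior of the closure of the union of all control paths.

Let $\varrho(z)$ be the distance to $\bar O$ from the space component of $\Phi(z)$. For a fixed small $r_0$, put
\[
E=\{z:|z|<r_0,\ \varrho(z)>0\},\qquad
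\hat E=\Big\{z\in\R^m:\liminf_{\eps\downarrow0}\dist(z,\delta_{1/\eps}E)=0\Big\}.
\]
The set $\hat E$ is the weighted tangent cone of the exterior. It is closed and definable.

\begin{defn}
Condition (C) holds at $(t,y)$ for the control $a$ if $\hat E\cap\cR$ contains a nonempty analytic submanifold $\Sigma$ of $\R^m$ of one of the following two kinds:
\begin{enumerate}
\item $\Sigma$ has codimension one;
\item $\Sigma$ has codimension two, and $T_z\Sigma+\operatorname{span}\{\hat F_1(z),\dots,\hat F_d(z)\}=\R^m$ for all $z\in\Sigma$.
\end{enumerate}
\end{defn}

\begin{thm}\label{t-exit}
Let $O$ be subanalytic, and let $b(\cdot,\cdot,a)$ and $\sigma(\cdot,\cdot,a)$ be analytic near $(t,y)\in[0,T)\times\partial O$. The following are equivalent.
\begin{itemize}
\item[(a)] $\inf\{s>t:Y_s\notin\bar O\}=t$ with positive probability.
\item[(b)] Condition {\rm(C)} holds.
\item[(c)] There is an integer $N$ such that, almost surely, $\dist(Y_s,\bar O)\ge(s-t)^N$ along a sequence $s\downarrow t$, $s>t$.
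\end{itemize}
\end{thm}

\begin{rem}
By the theorem, (C) does not depend on the choice of the $H_j$. If $H_2,\dots,H_m$ involve only the noise fields, Chow's theorem gives $\cR=\{z_1>0\}$, and (C) is a condition on $\hat E$ and the $\hat F_i$ alone. The critical role of codimension two goes back to the tests of Dvoretzky--Erd\H{o}s \cite{DE} and Spitzer \cite{Spi} for Brownian motion, and to Friedman's work \cite{Fri} on the attainability of manifolds.
\end{rem}

The proof rests on two hitting estimates. At scale $\eps$, the exterior is reached with probability at most a power of $\eps$ if (C) fails, and at least $c/\log(1/\eps)$ if (C) holds. Let $\mathcal C=\{1/2\le\|z\|\le1\}$ and $K=\hat E\cap\mathcal C$.

\begin{lem}\label{l-up}
If {\rm(C)} fails, then for small $\lambda>0$
\[
\P\big(\dist(\hat Z_s,K)\le\lambda^2\text{ for some }s\ge0\big)\le C\lambda .
\]
\end{lem}

\begin{proof}
\textbf{(i) Small sets.} The occupation measure $\mu(D)=\E\int_0^\infty\mathbf 1_D(\hat Z_s)\,ds$ is locally finite, because the first coordinate of $\hat Z_s$ is $s$. Away from the origin it is annihilated by the adjoint of $\hat F_0+\frac12\sum_{i\ge1}\hat F_i^2$. By H\"ormander's theorem \cite{Hor}, it has a smooth density $p$ on $\R^m\setminus\{0\}$.

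By the support theorem \cite{SV2}, $\cR$ is the interior of $\operatorname{supp}\mu$. Hence $\R^m\setminus\cR$ is the closure of an open set on which $p=0$. Consequently $p$ and all its derivatives vanish on $\mathcal C\setminus\cR$.

Suppose that, from every point of a closed set $D$, the diffusion stays in a set $D'$ for a time $h$ with probability at least $1/2$. The strong Markov property gives
\[
\P(\hat Z\text{ hits }D)\le2\mu(D')/h .
\]
We use this with $h=c\lambda^2$, near a point $z_0\in\mathcal C$. For a ball $D$ of radius $C\lambda$ about $z_0$, take $D'$ to be the doubled ball. We get
\begin{equation}\label{eq:ball}
\P(\hat Z\text{ hits }D)\le
\begin{cases}
C\lambda^{m-2}&\text{for every }z_0\in\mathcal C,\\
C\lambda^{m+1}&\text{if }z_0\notin\cR,
\end{cases}
\end{equation}
since $p\le C\lambda^3$ on $D'$ in the second case.

Next, let $\nu$ be a unit vector orthogonal to $\hat F_1(z_0),\dots,\hat F_d(z_0)$, and consider the slab
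\[
D=\{z:|z-z_0|\le C\lambda,\ |\nu\cdot(z-z_0)|\le C\lambda^2\}.
\]
In the doubled slab $D'$, the process $\nu\cdot\hat Z$ has bounded drift and volatility $O(\lambda)$. So $h=c\lambda^2$ is again admissible. Since $D'$ has volume $O(\lambda^{m+1})$,
\begin{equation}\label{eq:slab}
\P(\hat Z\text{ hits }D)\le C\lambda^{m-1}.
\end{equation}
All these bounds are uniform in $z_0$ and $\nu$.

\smallskip\noindent\textbf{(ii) Covering $K$.} Call a subset of $\mathcal C$ \emph{thin} if its $\lambda^2$-neighborhood is hit with probability $O(\lambda)$. The set $K\setminus\cR$ is thin: cover it by $C\lambda^{-m}$ balls centered on it and use the second line of \eqref{eq:ball}. A definable subset of $\mathcal C$ of dimension at most $m-3$ is thin, by (S2) and the first line of \eqref{eq:ball}.

Decompose $K$ as in (S1), and let $S$ be a piece of dimension at least $m-2$. If $\dim S\ge m-1$, then $S\cap\cR=\emptyset$ because (C) fails, so $S$ is thin. Let $\dim S=m-2$. By analyticity, the transversality in (C) holds either on a dense open subset of $S$ or nowhere on $S$. In the first case $S$ again misses the open set $\cR$.

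In the second case, write $\bar S=\varphi(\mathcal N)$ as in (S2). A component of $\mathcal N$ on which $D\varphi$ never has rank $m-2$ has an image of dimension at most $m-3$, which is thin. On any other component, $\varphi$ is an immersion on a dense open set. Since $\dim(\bar S\setminus S)<m-2$, it maps a dense open subset of that component into $S$. On this subset, and by continuity on the whole component,
\[
\operatorname{rank}\big(D\varphi(u),\hat F_1(\varphi(u)),\dots,\hat F_d(\varphi(u))\big)<m .
\]
Cover the component by $C\lambda^{2-m}$ coordinate balls of radius $\lambda$. At the center $u$ of each ball, choose a unit vector $\nu$ orthogonal to the columns above. By Taylor's formula, the $\lambda^2$-neighborhood of the image of the ball lies in a slab about $z_0=\varphi(u)$ as in step (i). Summing \eqref{eq:slab} over the balls gives $O(\lambda)$. Thus $K$ is a finite union of thin sets.
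\end{proof}

\begin{lem}\label{l-low}
If {\rm(C)} holds, there are $0<r<R$, $c>0$ and an integer $N$ with the following property for all small $\eps$. Started at any $z$ with $\|z\|\le r$, the diffusion driven by the $F^\eps_i$ reaches $\{\varrho\circ\delta_\eps\ge\eps^{N}\}$ before leaving $\{\|\cdot\|<R\}$ with probability at least $c/\log(1/\eps)$.
\end{lem}

\begin{proof}
\textbf{(i) A tube inside the exterior.} Shrink $\Sigma$ so that $\Sigma=\iota(U)$, where $U$ is a ball (or a point) and $\iota$ is an analytic embedding defined near $\bar U$. For $z\in\hat E$, the definable function $\eps\mapsto\dist(z,\delta_{1/\eps}E)\wedge1$ has a limit, which must be zero. The convergence is uniform on $\bar\Sigma$, because distance functions are $1$-Lipschitz. By (S3), there is a definable map $\psi(u,\eps)\in\delta_{1/\eps}E$ that converges uniformly to $\iota(u)$. By (S4), after shrinking $U$, it is analytic in $(u,\eps^{1/q})$ near $\bar U\times\{0\}$.

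The function $\eps\mapsto\min_{u\in\bar U}\varrho(\delta_\eps\psi(u,\eps))$ is positive and definable. It is therefore at least $\eps^{N-1}$ for some $N\ge2$ and all small $\eps$.

Fix a point $z^*$ of the shrunken $\Sigma$. For $v$ in the normal space of $\Sigma$ at $z^*$, invert the map $(u,v)\mapsto\psi(u,\eps)+v$ on a small ball $B$ about $z^*$ that does not depend on $\eps$. Let $f_\eps$ be the $v$-component of the inverse. Then $f_\eps\to f_0$ in $C^\infty(\bar B)$, where $f_0$ is a submersion vanishing on $\Sigma$. Since $\varrho$ is Lipschitz and $|\delta_\eps v|\le\eps|v|$, we have for small $\eps$
\begin{equation}\label{eq:tube}
z\in B,\quad|f_\eps(z)|\le\eps^{N-1}\quad\Longrightarrow\quad\varrho(\delta_\eps z)\ge\eps^{N}.
\end{equation}

We shall use the following consequence of the support theorem and of continuous dependence on the coefficients. Given a uniform neighborhood of a control path on a finite interval, the diffusion driven by the $F_i^\eps$ and started at $z$ lies in that neighborhood with probability at least some $c>0$, provided that $\eps$ and $\|z\|$ are small.

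\smallskip\noindent\textbf{(ii) Codimension one.} The fields $\hat F_0,\dots,\hat F_d$ cannot all be tangent to $\Sigma$, since their brackets span $\R^m$. We may therefore choose $z^*$ and $u\in\R^d$ so that $F=\hat F_0+\sum u_i\hat F_i$ is transverse to $\Sigma$ at $z^*$. For small $h>0$, the point $\exp(-hF)z^*$ belongs to $\cR$, so control paths come arbitrarily close to it. Continue such a path along $F$ for a time $2h$. The resulting control path ends with an arc in $B$ at whose endpoints $f_0$ has strictly opposite signs. For small $\eps$, every continuous path close to it meets $\{f_\eps=0\}$. By \eqref{eq:tube}, the assertion holds, even with a lower bound independent of $\eps$.

\smallskip\noindent\textbf{(iii) Codimension two.} By transversality, the $2\times2$ matrix
\[
\Lambda_\eps=\sum_{i\ge1}(F_i^\eps f_\eps)(F_i^\eps f_\eps)'
\]
is uniformly positive definite on $B$ when $B$ and $\eps$ are small. Put $\xi=\Lambda_\eps^{-1/2}f_\eps$ and $\mathcal L=F_0^\eps+\frac12\sum_{i\ge1}(F^\eps_i)^2$. Uniformly in $\eps$,
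\[
\sum_{i\ge1}(F^\eps_i\xi)(F^\eps_i\xi)'=I+O(|\xi|),\qquad \mathcal L\xi=O(1).
\]
Since the logarithm is harmonic in the plane, it follows that
\[
\mathcal L\log|\xi|=O\Big(\frac1{|\xi|}\Big),\qquad \mathcal L|\xi|=\frac1{2|\xi|}+O(1)\qquad\text{where }\xi\ne0 .
\]
Shrink $B$ so that $|\xi|<1$ and $\mathcal L|\xi|\ge1/(4|\xi|)$ on $B$ for small $\eps$. Take $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$ and $\chi=1$ near $z^*$. Then $\mathcal L(\chi\log|\xi|)=O(1/|\xi|)$. Hence, for a large constant $C_1$, the function
\[
\phi=\chi\log(1/|\xi|)+C_1|\xi|
\]
satisfies $\mathcal L\phi\ge0$ where $\xi\neq0$. There is a ball $B'\subset B$ about $z^*$ on which $\phi\ge C_1+1$ for all small $\eps$.

Start the diffusion at a point of $B'$ with $|\xi|>\eta$, and stop it when $|\xi|=\eta$ or when it leaves $B$. This stopping time is bounded, since $z_1$ is time. At that moment $\phi\le C_1+\log(1/\eta)$ in the first case and $\phi\le C_1$ in the second. By optional stopping, the first case has probability at least $1/\log(1/\eta)$. For $\eta=\eps^N$ and small $\eps$, the inequality $|\xi|\le\eta$ implies the hypothesis of \eqref{eq:tube}.

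Finally, some control path ends in $B'$, because $z^*\in\cR$. Choose $R$ so that this path and $\bar B$ lie in $\{\|\cdot\|<R\}$, and apply the Markov property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-exit}]
Clearly (c) implies (a). We prove the other two implications.

\smallskip\noindent\textbf{(i)} Suppose that (C) holds. With the constants of Lemma~\ref{l-low}, let $\eps_k=(r/R)^k$, and let $\theta_k$ be the first time at which $\|Z\|=R\eps_k$. Then $0<\theta_k\le R^2\eps_k^2$ and $\|Z_{\theta_{k+1}}\|=r\eps_k$. Let $\Omega_k$ be the event that $\varrho(Z_s)\ge\eps_k^N$ for some $s\in[\theta_{k+1},\theta_k]$. By scaling and the strong Markov property, the conditional probability of $\Omega_k$ given the past at $\theta_{k+1}$ is at least $c/k$ for large $k$. Conditioning successively, we find for large $k_0$
\[
\P\Big(\bigcap_{k=k_0}^{k_1}\Omega_k^c\Big)\le\prod_{k=k_0}^{k_1}\Big(1-\frac ck\Big)\longrightarrow0\qquad(k_1\to\infty).
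\]
Thus infinitely many $\Omega_k$ occur almost surely. Since $\theta_k\le\eps_k$ for large $k$, this gives (c).

\smallskip\noindent\textbf{(ii)} Suppose that (C) fails. The definable function
\[
\eps\mapsto\sup\{\dist(z,K)\wedge1:z\in\mathcal C\cap\delta_{1/\eps}E\},\qquad\sup\emptyset=0,
\]
tends to zero by compactness. It is therefore at most $\eps^\theta$ for some $\theta\in(0,1/2)$ and small $\eps$. If $Z_s\in E\cap\delta_\eps\mathcal C$, then $s\le\eps^2$. Moreover, either $|\delta_{1/\eps}(Z_s-\hat Z_s)|>\sqrt\eps$, or $\delta_{1/\eps}\hat Z_s$ is within $2\eps^\theta$ of $K$. By \eqref{eq:appr} and Lemma~\ref{l-up},
\[
\P(Z\text{ hits }E\cap\delta_\eps\mathcal C)\le C\eps+C\eps^{\theta/2}.
\]
These bounds are summable along $\eps=2^{-k}$, and the corresponding sets $\delta_\eps\mathcal C$ cover a punctured neighborhood of the origin. Hence, almost surely, $Z$ avoids $E$ for a positive time, and (a) fails.
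\end{proof}

Combining (c) with Lemma~\ref{l-pert}, we obtain the following.

\begin{cor}\label{c-jet}
In the setting of Theorem~\ref{t-exit}, suppose that exit is immediate. Then there is $M$ such that exit is immediate for all coefficients that satisfy Assumption~\ref{a-1}(1) and differ from the given ones by $O((|s-t|+|x-y|)^M)$.
\end{cor}

\begin{exm}
Let $\zeta$ be one of the homogeneous diffusions below, let $P$ be a polynomial, and put $Y_s=(\zeta_s,P(s,\zeta_s))$. Let $O$ coincide with $\{x_n<0\}$ near the origin. The manifold parametrized by $\Phi$ is the graph of $P$, so (C) can be read in the coordinates $(s,\zeta)$, with $E=\{P>0\}$. Condition \eqref{eq:bsy} fails in every case.

\smallskip\noindent\textbf{(i)} Let $\zeta=W$ and $P=s^4-|\zeta|^2$. Then $\hat E=\{\zeta=0\}$, and exit is immediate exactly when $d\le2$, in agreement with \cite{DE,Spi}. If $d=2$ and $s^4$ is replaced by $e^{-1/|s|}$, the cone is the same but exit is not immediate \cite{Spi}. So the theorem does not extend to $C^\infty$ coefficients.

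\smallskip\noindent\textbf{(ii)} Let $\zeta=(W^1,W^2,\int W^2\,dW^1)$ and $P=s^4-\zeta_1^2-(\zeta_3-\gamma\zeta_2^2)^2$. Here $\cR=\{s>0\}$, and $\hat E=\{\zeta_1=0,\ \zeta_3=\gamma\zeta_2^2\}$ has codimension two. The noise fields $\partial_1+\zeta_2\partial_3$ and $\partial_2$ span its normal space where $\gamma\zeta_2\ne0$. Exit is immediate exactly when $\gamma\ne0$.

\smallskip\noindent\textbf{(iii)} Let $d=1$, $\zeta=(W,\int|W|^2ds)$ and $P=s^3-\zeta_2$. The cone $\hat E=\{\zeta_2\le0\}$ is a half-space, but it misses $\cR\subset\{\zeta_2>0\}$. Exit is not immediate.
\end{exm}

\section{Continuity of the value function}\label{s-ctn}

We now return to the control problem and consider the condition
\begin{equation}\label{eq:E}
\inf_{\alpha\in\mathcal A}\E_{t,y}[\bar\tau-t]=0,\qquad(t,y)\in[0,T)\times\partial O .
\end{equation}

\begin{thm}\label{t-ctn}
Let Assumption~\ref{a-1} hold.
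\begin{enumerate}
\item If \eqref{eq:E} holds, then $V\in C(\bar Q)$. This is the case if $O$ is subanalytic and, for every $(t,y)\in[0,T)\times\partial O$, some $a\in A$ has coefficients that are analytic near $(t,y)$ and satisfy {\rm(C)}.
\item If $\partial O\in C^1$ and $\tilde\ell>0$ on $\bar Q\times A$, then $V\in C(\bar Q)$ if and only if \eqref{eq:E} holds.
\item In the situation of {\rm(2)}, suppose that $O$ is subanalytic and that
\[
\sigma=\sigma(t,x),\qquad b=b_0(t,x)+\sigma(t,x)u(t,x,a).
\]
Here $u$ is bounded and measurable, and $(b_0,\sigma)$ satisfies Assumption~\ref{a-1}(1) and is analytic near $[0,T)\times\partial O$. Then $V\in C(\bar Q)$ if and only if $(b_0,\sigma)$ satisfies {\rm(C)} at every point of $[0,T)\times\partial O$.
\end{enumerate}
\end{thm}

\begin{rem}
The passage from \eqref{eq:E} to continuity is the penalization argument of \cite{FS,BSY}. We recall it because it is used again in Section~\ref{s-und}. Part (3) includes the uncontrolled case $u=0$.
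\end{rem}

\begin{proof}
By It\^o's formula, we may assume that $g=0$ and $\ell=\tilde\ell$. Extend $\ell$ from $\bar Q\times A$ to a nonnegative continuous function with compact support.

\smallskip\noindent\textbf{(i)} Define
\[
V^\eps(t,x)=\inf_{\alpha}\E_{t,x}\int_t^T\exp\Big\{-\frac1\eps\int_t^s\dist(X_r,\bar O)\,dr\Big\}\ell(s,X_s,\alpha_s)\,ds .
\]
This is the value function of a problem in the whole space. It is continuous, and it decreases as $\eps\downarrow0$. The dynamic programming principle at $\tau$ gives, on $\bar Q$,
\begin{equation}\label{eq:pen}
V\le V^\eps\le V+\omega(\eps),\qquad \omega(\eps)\triangleq\max_{[0,T]\times\partial O}V^\eps .
\end{equation}
For a fixed control, the discount factor tends to zero at every $s>\bar\tau$. Hence \eqref{eq:E} implies $V^\eps\downarrow0$ on $[0,T]\times\partial O$. By Dini's theorem $\omega(\eps)\to0$, and $V$ is continuous. The second assertion of (1) follows from Theorem~\ref{t-exit}.

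\smallskip\noindent\textbf{(ii)} Let $V$ be continuous and $\ell>0$ on $\bar Q\times A$. Fix $(t,y)\in[0,T)\times\partial O$, and let $\nu$ be the inward unit normal at $y$. Since $V(t,y+h\nu)\to0$ as $h\downarrow0$, there are controls $\alpha^h$ under which the exit time $\tau^h$ of the process $X^h$ started at $y+h\nu$ satisfies $\E[\tau^h-t]\to0$. Let $X$ start at $y$ and use the same control. Put $\Delta=X^h-X-h\nu$. The Lipschitz condition gives
\[
\E\sup_{t\le s\le t+r}|\Delta_s|^2\le Crh^2,\qquad 0<r<T-t .
\]

Choose a ball $B$ about $y$ and a $C^1$ defining function $\rho$ of $O$, positive outside $\bar O$, with $D\rho\cdot\nu\le-1/2$ and $|D\rho|\le2$ on the doubled ball. With probability at least $1-Cr-o(1)$ as $h\downarrow0$, we have $\tau^h\le t+r$, $X^h_{\tau^h}\in B\cap\partial O$ and $|\Delta_{\tau^h}|\le h/8$. On this event
\[
\rho(X_{\tau^h})=\rho(X^h_{\tau^h}-h\nu-\Delta_{\tau^h})\ge h/2-h/4>0,
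\]
so $X$ leaves $\bar O$ by time $t+r$. Letting $h\downarrow0$, we see that the infimum in \eqref{eq:E} is at most $r+CTr$. Since $r$ is arbitrary, (2) follows.

\smallskip\noindent\textbf{(iii)} For each control, Girsanov's theorem gives $\mathbb Q\sim\P$ under which $X$ is the diffusion with coefficients $(b_0,\sigma)$. Since $u$ is bounded, $\mathbb Q(\cdot)\le C\,\P(\cdot)^{1/2}$ with $C$ independent of the control. If (C) holds at $(t,y)$, then $\bar\tau=t$ almost surely. If it fails, Theorem~\ref{t-exit} provides $r>0$, independent of the control, with $\mathbb Q(\bar\tau>t+r)\ge1/2$. Then $\P(\bar\tau>t+r)\ge c$ for all controls, and \eqref{eq:E} fails. Now apply (2).
\end{proof}

When the control also acts on the volatility, \eqref{eq:E} may hold although no constant control exits immediately, and the analogue of Corollary~\ref{c-jet} is false.

\begin{exm}\label{e-ctrl}
Let $A=\{0,1\}$, let $O\subset\R^2$ coincide with $\{x_2<0\}$ near the origin, and consider
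\[
dX^1_s=\alpha_s\,dW_s,\qquad dX^2_s=\big(|X^1_s|^2+\alpha_s(s-1)\big)ds+2s\alpha_sX^1_s\,dW_s,\qquad X_0=0 .
\]
Then $X^2_s=s|X^1_s|^2-I_s$, where $I_s=\int_0^s\alpha_r\,dr$. Neither constant control exits immediately. However, $\alpha=\mathbf 1_{[h,T]}$ gives $\bar\tau=h$, by the law of the iterated logarithm. So \eqref{eq:E} holds at $(0,0)$.

Now add $-Ns^{N-1}$ to the drift of $X^2$, for any $N\ge2$. For every control, $X^1_s=B(I_s)$ with a Brownian motion $B$. We have $|B(r)|^2\le r^{1-1/N}$ up to a positive random time whose law does not depend on the control. Since $I_s\le s$, up to that time
\[
s|X_s^1|^2\le I_s^{1-1/N}(s^N)^{1/N}\le I_s+s^N,
\]
that is, $X^2_s\le0$. Thus perturbations of arbitrarily high order destroy \eqref{eq:E} at $(0,0)$.
\end{exm}

\section{Undecidability}\label{s-und}

In this section there is no control, $O$ is the unit ball of $\R^n$, $T=1$, $\ell=1$ and $g=0$. Thus $V(t,x)=\E_{t,x}[\tau-t]$. Let $(\cW_e)_{e\in\mathbb N}$ be the standard enumeration of the recursively enumerable subsets of $\mathbb N$. The set $\{e:\cW_e\neq\emptyset\}$ is undecidable. The set $\{e:\cW_e\text{ is infinite}\}$ is $\Pi^0_2$-complete, so neither it nor its complement is recursively enumerable; see \cite{Soa}.

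\begin{thm}\label{t-und}
There are dimensions $n,d$, a rational point $x_0\in\partial O$, and maps $b(e,x)$ and $\sigma(e,x)$, polynomial with rational coefficients, such that for every $e\in\mathbb N$:
\begin{enumerate}
\item the columns of $\sigma(e,\cdot)$ and their brackets span $\R^n$ at every point;
\item exit from $x_0$ is immediate if and only if $\cW_e\ne\emptyset$;
\item $V\in C(\bar Q)$ if and only if $\cW_e$ is infinite.
\end{enumerate}
For time independent rational polynomial coefficients in these dimensions, immediate exit from $x_0$ is undecidable, and the property $V\in C(\bar Q)$ is $\Pi_2^0$-complete.
\end{thm}

\begin{rem}
In particular, every recursively enumerable list of mechanically checkable sufficient conditions misses some problem in this class whose value function is continuous. The proof uses Richardson's idea \cite{Ric} of turning a Diophantine equation into a strict real inequality. Differential equations were used to single out the integers in \cite{Adl}. Here the Legendre equation plays that role, and the Brownian path carries out the search, once at every small scale.
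\end{rem}

\begin{proof}
By Matiyasevich's theorem \cite{Mat}, there is $P\in\mathbb Z[e,\lambda_1,\dots,\lambda_r]$ such that, for $k_1\in\mathbb Z$,
\[
k_1-2\in\cW_e\iff P(e,k_1,\dots,k_r)=0\text{ for some }k_2,\dots,k_r\in\mathbb Z .
\]

\noindent\textbf{(i) A functional of a path.} For $\varphi\in C^2[0,1]$ let
\[
\mathcal D_\lambda\varphi=(s(1-s)\varphi')'+\lambda(\lambda+1)\varphi .
\]
This operator is symmetric, with no boundary terms. The Legendre polynomials on $[0,1]$ form an orthogonal basis of eigenfunctions, with eigenvalues $(\lambda-k)(\lambda+k+1)$, $k\ge0$. In absolute value, both factors are at least $\dist(\lambda,\mathbb Z)$ and one of them is at least $1/2$. Therefore
\begin{equation}\label{eq:leg}
\dist(\lambda,\mathbb Z)^2\int_0^1\varphi^2\le4\int_0^1(\mathcal D_\lambda\varphi)^2 .
\end{equation}
For $\lambda\in\mathbb Z$, the operator $\mathcal D_\lambda$ annihilates a nonzero polynomial.

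Let $u:[0,1]\to\R^{5r+1}$ be continuous, with $u(0)=0$. Denote $r$ of its components by $v_1,\dots,v_r$. Denote the terminal values of the others by $\lambda_i,p_{i0},p_{i1},p_{i2}$ $(1\le i\le r)$ and $\beta$. With $\mathcal I$ standing for integration from $0$, put
\[
\varphi_i(s)=p_{i0}+p_{i1}s+p_{i2}s^2+\mathcal I^2v_i(s),\qquad
\Delta_i=\Big(\int_0^1\varphi_i^2-1\Big)^2+\int_0^1(\mathcal D_{\lambda_i}\varphi_i)^2 .
\]
Let $M=C(1+e^2+|\lambda|^2)^{\deg P}$. We take the integer $C\ge8$ so large that $|\lambda-k|^2\le8/M$ implies $|P(e,\lambda)-P(e,k)|\le1/2$. For $\kappa\in\R$ define
\[
\Psi_e(\kappa,u)=1-4P(e,\lambda)^2-M\sum_{i=1}^r\Delta_i-(\kappa^2\lambda_1^2-4-\beta^2)^2 .
\]
This functional is continuous and has two properties:
\begin{align}
|\kappa|(j+2)\ge2\text{ for some }j\in\cW_e&\ \Longrightarrow\ \Psi_e(\kappa,u)=1\text{ for some }u,\label{eq:yes}\\
\Psi_e(\kappa,u)>0\text{ for some }u&\ \Longrightarrow\ |\kappa|(j+3)>1\text{ for some }j\in\cW_e.\label{eq:no}
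\end{align}

For \eqref{eq:yes}, let $\lambda$ be an integer zero of $P(e,\cdot)$ with $\lambda_1=j+2$. Let the $\varphi_i$ be the corresponding normalized Legendre polynomials, and choose $\beta$ to cancel the last term.

For \eqref{eq:no}, note that $\Psi_e>0$ forces $\sum\Delta_i<1/M\le1/8$, so that $\int\varphi_i^2>1/2$. By \eqref{eq:leg}, there is $k\in\mathbb Z^r$ with $|\lambda-k|^2\le8/M\le1$. Since $|P(e,\lambda)|<1/2$, the integer $P(e,k)$ is zero, and $j=k_1-2\in\cW_e$. Finally, $\kappa^2\lambda_1^2>3$ and $|\lambda_1|\le j+3$.

\smallskip\noindent\textbf{(ii) A diffusion that evaluates the functional.} Take $d_0=10r+2$ independent Brownian motions and multiply them in pairs to obtain a process $U$ in $\R^{5r+1}$. The law of the path $u^t(s)=U_{ts}/t$, $s\in[0,1]$, does not depend on $t>0$. It has full support among continuous paths starting at zero.

Let the vector $Y_t$ consist of the clock $y_1=t$, the $d_0$ Brownian motions and, for each component $v$ of $U$ that plays the role of some $v_i$, the processes
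\[
\mathcal Iv,\qquad\mathcal I^2v,\qquad\int_0^ts^jf_1f_2\,ds\quad\big(0\le j\le4,\ f_1,f_2\in\{1,v,\mathcal Iv,\mathcal I^2v\}\big).
\]
Then $Y_0=0$, and $Y$ solves an autonomous equation with a polynomial drift $F_0$ and constant noise fields $F_1,\dots,F_{d_0}$. Expanding the squares in $\Psi_e$, we find an integer $D$ and a rational polynomial $\Theta$, divisible by $y_1$, with
\[
t^D\Psi_e(\kappa,u^t)=\Theta(e,\kappa,Y_t).
\]
Set $\Gamma(e,\kappa,y)=\kappa^2(2\Theta-y_1^D)+y_1^{D+1}$.

We now place this process in the ball. Let $x=(y,\xi)\in\R^n$ with $\xi\in\R^2$, and define
\[
\Pi(x)=|x|^2-1-\Gamma(e,\xi_1,y),\qquad\Xi=\xi_1\partial_{\xi_1}+\xi_2\partial_{\xi_2},\qquad J=1-\tfrac12\,\Xi\Pi .
\]
Both $\Pi$ and $J$ vanish on the circle $\{y=0,\ |\xi|=1\}$. With $N=D+2$, put
\[
\tilde F_i=F_i-\tfrac12(F_i\Pi)(1+J+\dots+J^{2N-1})\,\Xi,\qquad0\le i\le d_0 .
\]
These fields satisfy
\begin{equation}\label{eq:cons}
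\tilde F_i\Pi=J^{2N}F_i\Pi .
\end{equation}
Let $X^0$ be the Stratonovich diffusion with drift $\tilde F_0$ and noise fields $\tilde F_1,\dots,\tilde F_{d_0}$. Let $X$ be obtained by adding the $n$ noise fields $|y|^{2N}\partial_{x_j}$, driven by new Brownian motions. The It\^o coefficients of $X$ are the required $b$ and $\sigma$.

The noise of $X$ is elliptic where $y\ne0$. At $y=0$, bracketing $|y|^{2N}\partial_{x_j}$ with $\tilde F_1$ a total of $2N$ times gives $(2N)!\,\partial_{x_j}$. This proves (1).

\smallskip\noindent\textbf{(iii) The boundary points.} At a boundary point with $y\ne0$, condition \eqref{eq:bsy} holds, so exit is immediate by \cite[Proposition 3.1]{BSY}. Consider a starting point on the circle, and let $\kappa$ be its $\xi_1$-coordinate.

By \eqref{eq:cons}, the drift and the volatility of $\Pi(X^0)$ vanish to order at least $2N-1$ at the starting point. Lemma~\ref{l-pert} gives $\Pi(X^0_t)=o(t^{D+1})$ and $X_t-X_t^0=o(t^{D+1})$. The $y$-component of $X^0$ is $Y$. Writing $\kappa_t$ for the $\xi_1$-coordinate of $X_t^0$, we obtain
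\begin{equation}\label{eq:key}
|X_t|^2-1=t^D\Big(\kappa_t^2\big(2\Psi_e(\kappa_t,u^t)-1\big)+t+o(t)\Big)\qquad\text{a.s.\ as }t\downarrow0 .
\end{equation}
We need three cases.

If $\kappa=0$, then $\kappa_t\equiv0$, because the $\tilde F_i$ are tangent to $\{\xi_1=0\}$. Exit is immediate by \eqref{eq:key}.

Suppose that $|\kappa|(j+2)\ge2$ for some $j\in\cW_e$. By \eqref{eq:yes}, there is a nonempty open set $\mathcal U$ of paths on which $\Psi_e(\kappa',\cdot)>3/4$ for all $\kappa'$ near $\kappa$. The probability that $u^t\in\mathcal U$ is positive and independent of $t$. Hence, with positive probability, $u^{1/k}\in\mathcal U$ for infinitely many $k$. By \eqref{eq:key} and Blumenthal's law, exit is immediate.

Suppose that $\kappa\ne0$, that $\cW_e$ is finite, and that $|\kappa|(j+3)<1$ for all $j\in\cW_e$. By \eqref{eq:no}, $\Psi_e(\kappa_t,u^t)\le0$ for all small $t$. The right side of \eqref{eq:key} is then negative for small $t$, and exit is not immediate.

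Taking for $x_0$ the point with $\kappa=1$ gives (2). If $\cW_e$ is infinite, every point of the circle falls under one of the first two cases. If $\cW_e$ is finite, the points with small $\kappa\ne0$ fall under the third. Now (3) follows from Theorem~\ref{t-ctn}(2).

\smallskip\noindent\textbf{(iv) The upper bound.} Consider arbitrary rational polynomial coefficients. By Theorem~\ref{t-ctn} and its proof, $V\in C(\bar Q)$ if and only if for every $j$ there is $k$ with $\omega(1/k)<1/j$, where $\omega$ is defined in \eqref{eq:pen}. Cut off the coefficients by composing them with the projection onto the ball of radius $2$. They then have computable bounds and Lipschitz constants. The error estimate for the Euler scheme and the explicit modulus of continuity of $V^\eps$ allow us to compute $\omega(1/k)$ to any precision. The relation $\omega(1/k)<1/j$ is therefore recursively enumerable, and continuity is a $\Pi_2^0$ property. By (3), it is $\Pi_2^0$-complete.
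\end{proof}

\section{Appendix}

\subsection{Proof of Lemma~\ref{l-nil}}
Let $\mathfrak g_k$ be the real span of the brackets of weight at most $k$. We claim that if $G_i\in\mathfrak g_{k_i}$, then $f\mapsto G_1\cdots G_lf(0)$ is a linear combination of the derivatives $\partial^\gamma f(0)$ with $\gamma\cdot w\le\sum k_i$.

We argue by induction on $l$. Reordering the factors produces only shorter products with the same bound on the weight. Each $G_i$ is a combination of the $H_j$ with $w_j\le k_i$, plus an element of $\mathfrak g_{k_i}$ that vanishes at $0$. A factor that vanishes at $0$ contributes nothing once it is moved to the left. The remaining products of the $H_j$ may be symmetrized. Their values at $0$ are then exactly the derivatives $\partial^\gamma$, because
\[
\Big(\sum_jz_jH_j\Big)^lf(0)=\frac{d^l}{dr^l}f(rz)\Big|_{r=0}.
\]
This proves the claim.

The same identity expresses $\partial^\gamma(F_iz_j)(0)$ through products of weight $\gamma\cdot w+w(F_i)$ applied to $z_j$. By the claim, it vanishes when $\gamma\cdot w<w_j-w(F_i)$. Taylor's formula now gives the convergence of $F_i^\eps$ and the homogeneity of the limit. The brackets of the $F_i^\eps$ corresponding to the $H_j$ equal the coordinate vectors at $0$, and so do their limits. Hence the brackets of the $\hat F_i$ span $\R^m$ near $0$, and everywhere by homogeneity.

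The equation for $\hat Z$ is triangular, so it is solved for all times by iterated integrals, and it has the stated scaling. Let $F_I$ be a product of the $F_i$. If its weight is at most $w_j$, then $F_Iz_j(0)=\hat F_Iz_j(0)$. If its weight exceeds $w_j$, then $\hat F_Iz_j\equiv0$. Thus the $j$th coordinate of $\hat Z$ is the stochastic Taylor polynomial of weight $w_j$ of the $j$th coordinate of $Z$. The remainder is a finite sum of iterated integrals of weight at least $w_j+1$ whose integrands are functions of $Z$ with bounded derivatives of all orders; see \cite[Chapter 5]{KP}. Its supremum over $[0,\eps^2]$ is $O(\eps^{w_j+1})$ in $L^2$, which is \eqref{eq:appr}. \qed

\end{document}
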